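\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{claim}{Claim}
\newcommand{\Hamm}{\mathrm{Hamm}_n}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\bf Community Detection by Principal Component Clustering: A Corrected Error Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the degree-corrected stochastic blockmodel (DCSBM), Qing and Wang state a bound on the Hamming error rate of principal component clustering (PCC). We show that the bound is false as stated, so it cannot be proved at full strength. Under its hypotheses, the claimed rate can be out of reach of every estimator, and PCC can mislabel a constant fraction of the nodes. Both failures come from nodes of low degree, whose contribution is missing from the bound. We restore the missing term and give a short proof of the corrected theorem, using only Weyl's and Bernstein's inequalities. The original conclusion follows, with its original constants, whenever the missing term is at most of the order of the terms that were kept. No spacing between the leading eigenvalues is needed.
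\end{abstract}

\textbf{Keywords:} principal component clustering; community detection; degree-corrected stochastic blockmodel; Hamming error; leave-one-out

MSC[2010]: 62H30; 91C20

\section{Introduction}

Community detection asks for the hidden groups of a network, given only its edges. The stochastic block model \citep{SBM} is the usual setting for its theory, and the DCSBM of \cite{DCSBM} extends it by giving each node its own degree parameter. Spectral methods remove these parameters by rescaling the rows of an eigenvector matrix. \cite{SCORE} divides by the first eigenvector, while \cite{RSC} and \cite{LR} divide each row by its length. The PCC method of \cite{QW} weights the eigenvectors of the adjacency matrix by their eigenvalues, normalizes the rows, and runs k-means. Their main result, Theorem 4 of that paper, bounds the Hamming error rate of PCC. It is based on the bounds of \cite{SCORE} for individual eigenvalues and eigenvectors.

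Finer analyses of related methods treat one row at a time. \cite{AFWZ} developed the leave-one-out method for eigenvectors of random graphs. Under degree heterogeneity, \cite{JKL} obtained an exponential error rate for SCORE, and \cite{KW} obtained row-wise bounds for a normalized Laplacian. The closest work to ours is \citet[Theorem H.1]{ALA}, which derives an exponential rate for spherical normalization from a first-order expansion of the eigenvectors. Recently, \cite{LWW} used local laws to prove exact recovery for unbalanced communities. They replace k-means by farthest-first clustering, noting that k-means weights a community by its size.

This paper makes three contributions. First, we disprove Theorem 4 of \cite{QW} by two examples. Second, we prove a corrected theorem, which returns the original conclusion under one further condition on the degree parameters. Third, we keep the proof short. Up to an isometry, the rows clustered by PCC are the columns of the adjacency matrix projected onto its leading eigenspace. One lemma shows that this projection may be replaced by the population projection, and what remains is a sum of independent vectors. Working with projections removes the need for eigenvector formulas, resolvents, sign alignment and eigenvalue spacing.

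Several ingredients are borrowed. The leave-one-out device is that of \cite{AFWZ}, and measuring each row on its own scale follows \cite{KW}. Clustering a low-rank approximation of the adjacency matrix, and deriving lower bounds by testing one node, both appear in \cite{GMZZ}. The k-means argument is standard; see \cite{LR}.

Section \ref{sec:model} fixes the model and states the claim under study. Section \ref{sec:PCC} gives the corrected bound, Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:disc} is a discussion. All proofs are in the appendices.

\section{Problem Formulation and Review of DCSBM}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. Leading eigenvalues are those of largest magnitude. The positive constants $c,C$ may change between occurrences. They depend only on $K$, $P$ and $h$ below, and $n$ is always taken sufficiently large.

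\subsection{The model}

Fix $K\ge2$ and a symmetric, nonsingular, irreducible $K\times K$ matrix $P$ with entries in $[0,1]$. Node $i\in\{1,\dots,n\}$ has a label $\ell(i)\in\{1,\dots,K\}$ and a degree parameter $\theta_i>0$, both of which may depend on $n$. Let
\[
\Omega_{ij}=\theta_i\theta_jP_{\ell(i)\ell(j)}\in[0,1].
\]
The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent $\mathrm{Bernoulli}(\Omega_{ij})$ variables. Thus
\[
A=\Omega-\mathrm{diag}(\Omega)+W,\qquad W=A-E[A].
\]
Let $\theta^{(k)}$ agree with $\theta$ on community $k$ and vanish elsewhere. Put $\bar D=\mathrm{diag}(\|\theta^{(k)}\|/\|\theta\|)$, and let $n_{\min}$ be the smallest community size. The assumptions of \cite{QW} are:
\begin{itemize}
\item[(A1)] $\log(n)\theta_{\max}\|\theta\|_1/\|\theta\|^4\to0$;
\item[(A2)] the gaps between the eigenvalues of $\bar DP\bar D$ stay bounded away from zero;
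\item[(A3)] $\|\theta^{(k)}\|\le h\|\theta^{(l)}\|$ for all $k,l$ and a constant $h$;
\item[(A4)] $\log(n)\theta_{\max}^2/\theta_{\min}\le\|\theta\|_3^3$.
\end{itemize}

\subsection{The claimed bound}

The Hamming error rate of an estimate $\hat\ell$ is\footnote{\cite{QW} place the minimum outside the expectation. Their quantity is at least ours, so our counterexamples apply to it. The two agree when the clusters are named by their best match to the communities. An upper bound needs some such convention, since k-means returns an unnamed partition.}
\[
\Hamm(\hat\ell,\ell)=\frac1n\,E\Big[\min_{\pi\in S_K}\#\{i:\pi(\hat\ell(i))\ne\ell(i)\}\Big].
\]
For a constant $C_*>0$, whose value plays no role here, set
\[
err_n=4\Big(4\sqrt{n\log(n)\theta_{\max}\|\theta\|_1/\|\theta\|^4}+\sqrt{nC_*\log(n)\|\theta\|_1\|\theta\|_3^3/\|\theta\|^6}\Big)^2 .
\]

\begin{claim}[Theorem 4 of \citealp{QW}]
If (A1)--(A4) hold and $err_n/n_{\min}\to0$, then PCC satisfies $\Hamm(\hat\ell,\ell)\le err_n/n$ for large $n$.
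\end{claim}

Throughout we use the abbreviations
\[
s=\|\theta\|^2,\qquad \eps=\frac{\sqrt{\log(n)\theta_{\max}\|\theta\|_1}}{s},\qquad r_i=\theta_i\sqrt s,\qquad m_i=\frac{\theta_is}{\theta_{\max}}.
\]
Assumption (A1) says that $\eps\to0$. Since $\|\theta\|_3^3\le\theta_{\max}s$, assumption (A4) gives $m_i\ge\log n$, and
\begin{equation}\label{eq:err}
64\,n\eps^2\le err_n\le4(4+\sqrt{C_*})^2\,n\eps^2 .
\end{equation}

\section{Principal Component Clustering (PCC)}\label{sec:PCC}

\subsection{The algorithm of PCC}

Given $A$ and $K$, the method has three steps.
\begin{enumerate}
\item Form $\hat X=V_AE_A$, where the diagonal matrix $E_A$ holds the $K$ leading eigenvalues of $A$ and $V_A$ holds corresponding orthonormal eigenvectors.
\item Scale each nonzero row of $\hat X$ to unit length, giving $\hat X^*$.
\item Let $\hat\ell$ be the labels of a global minimizer of the k-means objective, with $K$ centers, on the rows of $\hat X^*$.
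\end{enumerate}
Let $\hat\Pi=V_AV_A'$. As $\hat X=AV_A$, the isometry $V_A$ maps row $i$ of $\hat X$ to $\hat\Pi Ae_i$. Hence PCC is k-means applied to the points
\[
x_i=\hat\Pi Ae_i/\|\hat\Pi Ae_i\|,\qquad 1\le i\le n,
\]
with the convention $0/0=0$.

\subsection{Population analysis of the PCC}

Let $\Gamma$ be the $n\times K$ matrix with orthonormal columns $\theta^{(k)}/\|\theta^{(k)}\|$, and put $\Pi=\Gamma\Gamma'$. The next lemma shows that $r_i$ is the natural scale of node $i$ and that the communities point in separated directions.

\begin{lem}\label{lem:pop}
Under (A3), $\Omega$ has rank $K$, its nonzero singular values lie in $[cs,Cs]$, and $\Pi$ is the projection onto its range. Moreover,
\[
\|\Pi e_i\|\le Cr_i/s,\qquad cr_i\le\|\Omega e_i\|\le Cr_i,\qquad \Omega e_i/\|\Omega e_i\|=u_{\ell(i)},
\]
where the unit vectors $u_1,\dots,u_K$ satisfy $\gamma:=\min_{k\ne l}\|u_k-u_l\|\ge c$.
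\end{lem}

\subsection{Bound of the Hamming error rate of the PCC}

The following lemma is the only place where the dependence between $A$ and its eigenvectors has to be handled.

\begin{lem}\label{lem:key}
Under (A1), (A3) and (A4), with probability $1-O(n^{-4})$,
\[
\|\hat\Pi Ae_i-\Pi Ae_i\|\le C\eps\,r_i\qquad\text{for all }i.
\]
\end{lem}

The vector $\Pi Ae_i$ is a sum of independent terms. Its variance, divided by $r_i^2$, is at most a constant times $\rho_i$, where
\[
\rho_i=\frac{\|\theta\|_3^3}{\theta_i\|\theta\|^4}\le\frac1{m_i},\qquad\qquad R_n=\sum_{i=1}^n\rho_i .
\]
The sum $R_n$ is the term missing from $err_n$. A term of this form does appear in the error bound of \cite{SCORE} for SCORE. Restoring it gives corrected versions of Theorems 3 and 4 of \cite{QW}.

\begin{thm}\label{thm:frob}
Under (A1), (A3) and (A4), with probability $1-O(n^{-4})$,
\[
F:=\sum_{i=1}^n\|x_i-u_{\ell(i)}\|^2\le C(err_n+R_n).
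\]
\end{thm}

\begin{thm}\label{thm:main}
Assume (A1), (A3), (A4) and $(err_n+R_n)/n_{\min}\to0$. Then PCC satisfies
\[
\Hamm(\hat\ell,\ell)\le\frac Cn\min\Big\{\frac{R_n}{\log n},\ \sum_{i=1}^ne^{-cm_i}\Big\}+\frac C{n^4}.
\]
\end{thm}

Since $R_n\le n/\log n$, the size condition is automatic when the communities have comparable sizes. Theorem \ref{thm:main} yields the conclusion of the Claim in two settings.

\begin{cor}\label{cor:claim}
Assume (A1), (A3), (A4) and $err_n/n_{\min}\to0$. Then $\Hamm(\hat\ell,\ell)\le err_n/n$ for large $n$ in each of the following cases.
\begin{itemize}
\item[(a)] $R_n=O(err_n)$. This holds, for example, if $\theta_{\max}/\theta_{\min}=O(\log n)$.
\item[(b)] $R_n/n_{\min}\to0$, and (A4) holds with $C_0\log n$ in place of $\log n$, for a large enough constant $C_0=C_0(K,P,h)$.
\end{itemize}
\end{cor}

\section{Counterexamples to the Claimed Bound}\label{sec:ex}

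In both examples $K=2$ and
\[
P=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}.
\]
Nodes with $\theta_i=1$ are called heavy, and the others light. \cite{QW} take the network to be connected. In both examples it is connected with probability $1-O(n^{-1/2})$, so conditioning on this event does not rescue the Claim.

\subsection{Example 1: the rate is unattainable}

Let $n$ be a multiple of $4$. Each community has $n/4$ heavy nodes. The other $n/2$ nodes have $\theta_i=4\log(n)/n$ and arbitrary labels.

\begin{prop}\label{prop:one}
For every labelling of the light nodes, the hypotheses of the Claim hold and $err_n/n=O(\log(n)/n)$. However, for every estimator and all large $n$, some labelling of the light nodes gives $\Hamm(\hat\ell,\ell)\ge n^{-1/5}/20$.
\end{prop}

Here $R_n/n_{\min}\to0$, so the constant $C_0$ in Corollary \ref{cor:claim}(b) cannot be dropped. The example also refutes Theorem 3 of \cite{QW}, which bounds the squared Frobenius error of $\hat X^*$ by $err_n/4$ with probability $1-o(n^{-3})$. By the k-means argument of Appendix \ref{app:main}, that bound would imply $\Hamm=O(\log(n)/n)$.

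\subsection{Example 2: PCC is inconsistent}

Each community has $m=\lceil n^{3/4}\rceil$ heavy nodes. The other $n-2m$ nodes all belong to community 2 and have $\theta_i=p:=n^{-1/2}/2000$.

\begin{prop}\label{prop:two}
The hypotheses of the Claim hold, so $err_n/n\to0$. However, PCC satisfies $\liminf_n\Hamm(\hat\ell,\ell)\ge1/50$.
\end{prop}

The light nodes form a large cloud, and k-means gains more by splitting it than by isolating community 1. Here (A4) holds with any constant $C_0$, and $R_n=O(n_{\min})$. So the condition $R_n=o(n_{\min})$ in Theorem \ref{thm:main} and Corollary \ref{cor:claim}(b) cannot be weakened to $R_n=O(n_{\min})$.

\section{Discussion}\label{sec:disc}

The bound claimed for PCC fails under its stated hypotheses, and Theorem \ref{thm:main} is a replacement for it. The difficulty is that row normalization magnifies the noise at low-degree nodes, which an unweighted bound on the eigenvectors does not detect. This noise limits the accuracy of every method (Example 1), and in aggregate it can move the k-means centers (Example 2).

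We have not optimized the constant in the exponent of Theorem \ref{thm:main}. We also do not treat the normalized variant NPCC, for which \cite{QW} claim no error bound.

\appendix

\section{Proofs of the Upper Bounds}

We use the matrix Bernstein inequality \citep[Theorem 1.6]{Tropp}. Let $Y_j$ be independent centered $d_1\times d_2$ matrices with $\|Y_j\|\le b$, and let $v\ge\max\{\|\sum EY_jY_j'\|,\|\sum EY_j'Y_j\|\}$. Then
\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|\sum_jY_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\end{equation}
In particular, if $d_1,d_2\le n$, then $\|\sum Y_j\|\le C(\sqrt{v\log n}+b\log n)$ with probability $1-O(n^{-5})$. For vectors one may take $v=\sum E\|Y_j\|^2$. We write $w_i=We_i$.

\subsection{Proof of Lemma \ref{lem:pop}}

We have $\Omega=s\Gamma G\Gamma'$ with $G=\bar DP\bar D$. By (A3) the diagonal entries of $\bar D$ lie in $[1/(h\sqrt K),1]$, so the singular values of $G$ lie in $[c,C]$. For $k=\ell(i)$ we have $\Gamma'e_i=(\theta_i/\|\theta^{(k)}\|)e_k$. This gives the norm bounds and $u_k=\Gamma Ge_k/\|Ge_k\|$. Finally, for $k\ne l$,
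\[
\|u_k-u_l\|=\Big\|G\Big(\frac{e_k}{\|Ge_k\|}-\frac{e_l}{\|Ge_l\|}\Big)\Big\|\ge c.\eqno\square
\]

\subsection{Proof of Lemma \ref{lem:key}}

Put $\delta=\log(n)/s$ and $r_{\max}=\max_ir_i$. Then
\begin{equation}\label{eq:scales}
\delta\le\eps^2,\qquad \delta r_{\max}\le r_i,\qquad \Omega_{ii}\le\eps r_i .
\end{equation}
The first holds because $s\le\theta_{\max}\|\theta\|_1$. The second restates $m_i\ge\log n$. The third follows from $\Omega_{ii}\le\sqrt{\Omega_{ii}}\le\theta_i$ and $\eps^2s\ge1$.

\medskip\noindent\emph{Step 1: concentration.}
Let $A_i=A-w_ie_i'-e_iw_i'$, which is $A$ with row and column $i$ replaced by their means. Let $\Pi_i$ project onto its $K$ leading eigenvectors, with ties broken by a fixed rule. Set
\[
\Delta=\hat\Pi-\Pi,\qquad \Delta_i=\Pi_i-\Pi .
\]
The matrix $\Delta_i$ is independent of $w_i$ and has rank at most $2K$.

Apply \eqref{eq:bern} to $W=\sum_{i<j}W_{ij}(e_ie_j'+e_je_i')$, with $b=1$ and $v=\theta_{\max}\|\theta\|_1$. Apply it also, conditionally on $A_i$, to $Mw_i=\sum_jW_{ji}Me_j$ for $M\in\{\Pi,\Delta_i\}$, with $v=\theta_i\theta_{\max}\|M\|_F^2$. With probability $1-O(n^{-4})$ we get $\|W\|\le C\eps s$ and, for all $i$ and both choices of $M$,
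\begin{equation}\label{eq:row}
\|Mw_i\|\le C\Big(\|M\|\sqrt{\delta r_ir_{\max}}+\log(n)\max_j\|Me_j\|\Big).
\end{equation}
The rest of the proof is deterministic on this event. Zeroing a row and a column does not increase $\|W\|$, and $\|\mathrm{diag}(\Omega)\|\le1\le\eps s$. So $A$ and all $A_i$ lie within $C\eps s$ of $\Omega$. Also, \eqref{eq:row}, \eqref{eq:scales} and Lemma \ref{lem:pop} give
\begin{equation}\label{eq:oracle}
\|\Pi w_i\|\le C\min\{r_i,\ \eps r_{\max}\}.
\end{equation}

\medskip\noindent\emph{Step 2: perturbation.}
Let $M,N$ be among $\Omega,A,A_1,\dots,A_n$, with leading projections $\Pi_M,\Pi_N$. By Weyl's inequality, the $K$ leading eigenvalues of each have magnitude at least $cs$, and the others at most $C\eps s$. Therefore
\begin{equation}\label{eq:dk}
s\|\Pi_Mx\|\le C\|\Pi_MMx\|,\qquad s\|\Pi_M-\Pi_N\|\le C\|(M-N)\Pi_M\|,
\end{equation}
the first for every vector $x$. The second is the inequality of \cite{DK}. To prove it, let $Y=(I-\Pi_N)\Pi_M$, which has the same norm as $\Pi_M-\Pi_N$ because the ranks are equal. The identity
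\[
YM=(I-\Pi_N)NY+(I-\Pi_N)(M-N)\Pi_M
\]
gives $cs\|Y\|\le C\eps s\|Y\|+\|(M-N)\Pi_M\|$, and $\eps\to0$. In particular, $\|\Delta\|\le C\eps$ and $\|\Delta_i\|\le C\eps$.

Define $t_i=\|\hat\Pi w_i\|+\eps r_i$ and $t_{\max}=\max_it_i$. We claim that
\begin{equation}\label{eq:two}
s\|\Delta e_i\|\le Ct_i,\qquad s\|\Delta-\Delta_i\|\le Ct_i .
\end{equation}
For the first bound, put $x=(I-\Pi)e_i$, so that $\Delta e_i=\hat\Pi x+\Delta\Pi e_i$. Since $\Omega x=0$,
\[
Ax=w_i-\Omega_{ii}e_i-(A-\Omega)\Pi e_i .
\]
The last two terms have norm at most $C\eps r_i$, so \eqref{eq:dk} gives $s\|\hat\Pi x\|\le Ct_i$. Also $s\|\Delta\Pi e_i\|\le C\eps r_i$, and the first bound follows. It implies $s\|\hat\Pi e_i\|\le C(r_i+t_i)$. Now \eqref{eq:dk} with $M=A$ and $N=A_i$ gives the second bound:
\[
s\|\Delta-\Delta_i\|\le C\big(\|w_i\|\,\|\hat\Pi e_i\|+\|\hat\Pi w_i\|\big)\le C\big(\eps(r_i+t_i)+t_i\big)\le Ct_i .
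\]

\medskip\noindent\emph{Step 3: conclusion.}
By \eqref{eq:two}, $\max_j\|\Delta_ie_j\|\le Ct_{\max}/s$. Insert this in \eqref{eq:row}, and use $\|w_i\|\le C\eps s$ and \eqref{eq:scales}:
\begin{equation}\label{eq:loop}
\|\Delta w_i\|\le\|\Delta_iw_i\|+\|\Delta-\Delta_i\|\,\|w_i\|\le C(\eps r_i+\delta t_{\max}+\eps t_i).
\end{equation}
Consequently
\begin{equation}\label{eq:t}
t_i\le\|\Pi w_i\|+C(\eps r_i+\delta t_{\max}+\eps t_i).
\end{equation}
Take the maximum over $i$. As $\eps,\delta\to0$, \eqref{eq:oracle} yields $t_{\max}\le C\eps r_{\max}$, and so $\delta t_{\max}\le C\eps r_i$ by \eqref{eq:scales}. Then \eqref{eq:t} and \eqref{eq:oracle} give $t_i\le Cr_i$, and \eqref{eq:loop} gives $\|\Delta w_i\|\le C\eps r_i$. Finally,
\[
\|\Delta Ae_i\|\le\|\Delta\|\,\|\Omega e_i\|+\|\Delta w_i\|\le C\eps r_i.\eqno\square
\]

\subsection{Proof of Theorem \ref{thm:frob}}

For vectors $a$ and $b\ne0$,
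\begin{equation}\label{eq:norm}
\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\| .
\end{equation}
Let $\xi_i=\|\Pi w_i\|/r_i$. Since $\Pi Ae_i=\Omega e_i+\Pi w_i-\Omega_{ii}\Pi e_i$, on the event of Lemma \ref{lem:key} we have
\begin{equation}\label{eq:point}
\|x_i-u_{\ell(i)}\|\le C\big(\eps+\min\{1,\xi_i\}\big)\qquad\text{for all }i.
\end{equation}
Write $\xi_i=\|\sum_{j\ne i}Y_{ij}\|$ with $Y_{ij}=W_{ij}\Gamma'e_j/r_i\in\mathbb R^K$. For fixed $i$ these vectors are independent and centered, and Lemma \ref{lem:pop} gives
\begin{equation}\label{eq:Y}
\|Y_{ij}\|\le C/m_i,\qquad \sum_jE\|Y_{ij}\|^2\le C\rho_i .
\end{equation}
The variables $\min\{1,\|\sum_{j<i}Y_{ij}\|^2\}$, $1\le i\le n$, are independent, lie in $[0,1]$, and have total mean at most $CR_n$. By \eqref{eq:bern}, their sum is at most $C(R_n+\log n)$ with probability $1-O(n^{-5})$. The same holds with $j>i$. Hence $F\le C(n\eps^2+R_n+\log n)$ with probability $1-O(n^{-4})$.

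Since $cs\le\|\Omega\|\le n$, \eqref{eq:err} and \eqref{eq:scales} give
\begin{equation}\label{eq:log}
err_n\ge n\eps^2\ge n\log(n)/s\ge c\log n ,
\end{equation}
which completes the proof.\hfill$\square$

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:claim}}\label{app:main}

Work on the events of Lemma \ref{lem:key} and Theorem \ref{thm:frob}, where $F=o(n_{\min})$. Let $c_1,\dots,c_K$ be the k-means centers. Optimality gives $\sum_i\|x_i-c_{\hat\ell(i)}\|^2\le F$, and hence $\sum_i\|c_{\hat\ell(i)}-u_{\ell(i)}\|^2\le4F$. So each $u_k$ has a center within distance $2\sqrt{F/n_{\min}}<\gamma/4$. These $K$ centers are distinct, and we rename them so that $\|c_k-u_k\|<\gamma/4$.

Each point is assigned to a nearest center, so node $i$ is labelled correctly whenever $\|x_i-u_{\ell(i)}\|\le\gamma/4$. By \eqref{eq:point}, a mislabelled node has $\xi_i>c$. Therefore
\[
\Hamm(\hat\ell,\ell)\le\frac1n\sum_{i=1}^n\Pr(\xi_i>c)+O(n^{-4}).
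\]
By \eqref{eq:bern}, \eqref{eq:Y} and $\rho_i\le1/m_i$, each probability is at most $Ce^{-cm_i}$. It is also at most $CE\xi_i^4$, and expanding the fourth power gives
\[
E\xi_i^4\le3\Big(\sum_jE\|Y_{ij}\|^2\Big)^2+\sum_jE\|Y_{ij}\|^4\le C\Big(\rho_i^2+\frac{\rho_i}{m_i^2}\Big)\le\frac{C\rho_i}{\log n}.
\]
This proves Theorem \ref{thm:main}.

In both cases of the corollary, $(err_n+R_n)/n_{\min}\to0$. In case (a), the theorem and \eqref{eq:log} give $\Hamm=o(err_n/n)$. The stated example follows from
\[
R_n\le\frac{\theta_{\max}}{\theta_{\min}}\cdot\frac ns\le\frac{\theta_{\max}}{\theta_{\min}}\cdot\frac{err_n}{\log n}.
\]
In case (b), $m_i\ge C_0\log n$. For large $C_0$ this gives $\Hamm=O(n^{-4})$, which is $o(err_n/n)$ by \eqref{eq:log}.\hfill$\square$

\section{Proofs for the Counterexamples}

\subsection{Proof of Proposition \ref{prop:one}}

For every labelling, $\|\theta^{(k)}\|^2=n/4+o(1)$, and $s$, $\|\theta\|_1$ and $\|\theta\|_3^3$ are all asymptotic to $n/2$. Thus $\eps^2\sim2\log(n)/n$ and $\bar DP\bar D\to P/2$, which gives (A1)--(A3). The left side of (A4) equals $n/4$, so (A4) holds. Also $err_n=O(\log n)$ and $n_{\min}\ge n/4$.

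The heavy nodes form two cliques, which are joined except with exponentially small probability. A light node has no heavy neighbor with probability at most $n^{-3/2}$. So the graph is connected with probability $1-O(n^{-1/2})$.

Now draw the light labels independently and uniformly, and split the light nodes into $n/4$ fixed pairs. Call a pair $(i,i')$ wrong if exactly one of $\hat\ell(i)=\hat\ell(i')$ and $\ell(i)=\ell(i')$ holds. However the clusters are named, a wrong pair contains a mislabelled node.

Condition on all labels except $\ell(i)$. Deciding whether $\ell(i)=\ell(i')$ is then a test between two equally likely laws $\mu,\nu$ of $A$. By the Cauchy--Schwarz inequality, its error probability is at least
\[
\tfrac12\sum_A\min\{\mu(A),\nu(A)\}\ge\tfrac14\Big(\sum_A\sqrt{\mu(A)\nu(A)}\Big)^2 .
\]
The laws differ only on the edges $ij$, which have probability $p_j=\theta_i\theta_j$ under one law and $p_j/2$ under the other. The last sum is therefore the product over $j\ne i$ of the factors
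\[
\frac{p_j}{\sqrt2}+\sqrt{(1-p_j)(1-p_j/2)}=1-\Big(\frac34-\frac1{\sqrt2}\Big)p_j+O(p_j^2)\ge e^{-p_j/20}.
\]
Since $\sum_jp_j\le2\log n+o(1)$, each pair is wrong with probability at least $(1-o(1))n^{-1/5}/4$. The average of $\Hamm$ over the labellings is thus at least $(1-o(1))n^{-1/5}/16$, and some labelling does at least as badly.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:two}}

Here $\|\theta^{(k)}\|^2=m+O(1)$, and $s$, $\|\theta\|_1$ and $\|\theta\|_3^3$ are all asymptotic to $2m$. Thus $\eps^2\sim\log(n)/(2m)$ and $\bar DP\bar D\to P/2$, which gives (A1)--(A3). The left side of (A4) is $O(n^{1/2}\log n)=o(m)$. Also $n_{\min}=m$, $err_n=O(n^{1/4}\log n)=o(m)$, and $R_n\sim n/(2mp)=O(m)$. Put $L=mp$, which has order $n^{1/4}$. Each light node has $3L/2$ heavy neighbors on average, so connectedness follows as in Example 1.

\medskip\noindent\emph{The light points are nearly Gaussian.}
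For a light node $i$, let $Lq_i\in\mathbb R^2$ count its heavy neighbors in the two communities. The $q_i$ are independent and identically distributed, with mean $q=(1/2,1)'$. With probability tending to one, $\max_i\|q_i-q\|=o(1)$ and every light node has $O(\log n)$ light neighbors, by \eqref{eq:bern}. In that case
\[
(\sqrt m/L)\,\Gamma'Ae_i=q_i+O(\log(n)/m).
\]
Since $r_i$ has order $L/\sqrt m$, Lemma \ref{lem:key} and \eqref{eq:norm} show that, with probability tending to one and uniformly over light nodes,
\begin{equation}\label{eq:light}
x_i=\Gamma q_i/\|q_i\|+O(\eps),\qquad\text{where }\eps=o(L^{-1/2}).
\end{equation}

The vector $\sqrt L(q_i-q)$ converges in law to $N(0,\mathrm{diag}(1/2,1))$ and has bounded fourth moment. Let $z_i=\sqrt L(q_i/\|q_i\|-q/\|q\|)$. By the delta method, $z_i$ converges in law to $\sigma\zeta v$, where $\zeta$ is standard normal, $v=(2,-1)'/\sqrt5$ and $\sigma^2=12/25$. By \eqref{eq:norm}, $z_i$ also has bounded fourth moment. Skorokhod's representation and uniform integrability then provide, on an enlarged probability space, independent standard normals $\zeta_i$ with $E\|z_i-\sigma\zeta_iv\|^2\to0$.

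Set $\zeta_i=0$ for heavy nodes. For all nodes put $y_i=\sqrt L(x_i-\Gamma q/\|q\|)/\sigma$; this change of origin and scale does not affect k-means. Each heavy node has $\|y_i\|^2\le4L/\sigma^2$, so \eqref{eq:light} gives
\begin{equation}\label{eq:couple}
\sum_i\|y_i-\zeta_i\Gamma v\|^2\le\frac{8mL}{\sigma^2}+o_P(n)=\frac n{120}+o_P(n).
\end{equation}

\medskip\noindent\emph{k-means splits them.}
The cost of a partition is its within-cluster sum of squares. For the scalars $\zeta_i$, splitting by sign costs $(1-2/\pi)n+o_P(n)$. On the other hand, let $S$ be any set with $|S|\le n/50$. By the Cauchy--Schwarz inequality and the law of large numbers, the partition $(S,S^c)$ costs at least
\[
\sum_i\zeta_i^2-\sum_{i\in S}\zeta_i^2-\frac1{|S^c|}\Big(\sum_{i\notin S}\zeta_i\Big)^2\ge\Big(1-\sqrt{\frac3{50}}-\frac1{49}\Big)n-o_P(n),
\]
uniformly in $S$. With probability tending to one, the square roots of these two costs are below $0.61\sqrt n$ and above $0.85\sqrt n$, respectively.

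The square root of the cost of a fixed partition is the Frobenius norm of an orthogonal projection of the data. By \eqref{eq:couple}, it changes by less than $0.1\sqrt n$ when the $\zeta_i$ are replaced by the $y_i$, again with probability tending to one. As $0.71<0.75$, no partition with a part of size at most $n/50$ is optimal. Whichever cluster is matched to community 1 therefore contains at least $n/50-m$ nodes of community 2. Since $m=o(n)$, the proposition follows.\hfill$\square$

\end{document}
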